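\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Harm}{\mathrm{Harm}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\title{The Price of Separately Fitted Regression Adjustments in Covariate-Adaptive Randomizations with Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that regression adjustments fitted separately in the two arms of an experiment cannot both adapt to sparsity and never lose precision for the local average treatment effect. We consider bounded outcomes, the finite-sample variance of the linearized Wald ratio, and estimators with unbiased arm means, which covers cross-fitting with any learner. Let the regressors be all interactions of a set of binary covariates, and let their number lie between $n^2$ and $e^{\sqrt n}$. Suppose an estimator collects a fixed share of the available gain whenever a single regressor matters. Then for some distribution its variance exceeds that of the unadjusted estimator by at least a constant times $1/\log^2 n$. For other bounded orthonormal regressors, the bound holds up to a factor $\log\log n$. We attain the rate $1/\log^2n$ by averaging each Lasso fit along its regularization path, and we prove that every linear combination of such fits satisfies an oracle inequality. Under perfect compliance, the loss can be made polynomially small in $n$.
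\end{abstract}

\section{Introduction}

Baseline covariates are routinely used to sharpen estimates from experiments with covariate-adaptive randomization (CAR). Freedman (2008) showed that such adjustment can backfire, and Lin (2013) showed that least squares run separately in each arm asymptotically does not. Since then, a standard request of any adjustment is that it do \emph{no harm}: whether or not its working model is right, it should be at least as precise as no adjustment.

With imperfect compliance, the target is the local average treatment effect (LATE). Jiang, Linton, Tang and Zhang (2022, henceforth JLTZ) develop regression adjustment for the LATE under CARs. Their general estimator uses four regressions in each stratum, one for the outcome and one for the treatment received in each arm. Linear regressions do no harm. Their logistic adjustment has no such guarantee, and they obtain one by a second regression on fitted values from \emph{both} arms. Their Lasso adjustment reaches the semiparametric efficiency bound (SEB), and so beats the unadjusted estimator, provided all four regressions are approximately sparse.

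These results leave several questions open. Could a better learner, still run arm by arm, keep the efficiency of the Lasso under sparsity and do no harm when sparsity fails? If not, how small can the harm be? Does noncompliance matter for the answer? The arm-by-arm format is the usual one for machine-learning estimators of the LATE (Belloni et al., 2017; Chernozhukov et al., 2018). Tsiatis et al.\ (2008) also recommend it as a protection against specification searching, since an analyst who sees one arm cannot see the treatment effect.

We answer these questions for bounded outcomes, measuring precision by the finite-sample mean squared error of the linearized Wald ratio. We first prove a lower bound. Each arm may process its own responses and all the covariates in any way, provided its estimated means have negligible bias. Let the regressors be all interactions of binary covariates, and let them far outnumber the $n$ observations. Then, up to a small remainder,
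\[
\text{gain guaranteed when one regressor matters}\ \le\ C\log^2 n\times\text{worst-case harm}.
\]
For any other bounded orthonormal regressors, we lose only a factor $\log\log n$ in the resulting bound on the harm.

We then show that $\log^2n$ is the right order. Three findings concern specific adjustments: (1) the population Lasso with one penalty per regression can do harm of constant order; (2) a weighted average of Lasso fits over a geometric grid of penalties has harm $O(1/\log^2n)$ with up to $e^{\sqrt n}$ bounded regressors, and it attains the SEB if just one linear combination of the four regression functions is approximately sparse; (3) one penalty suffices for polynomially small harm if compliance is perfect, or if both arms are told the LATE to polynomial accuracy. Thus the logarithmic price is due to noncompliance together with the separation of the arms.

This work draws on three literatures. The first studies efficiency under CARs (Bugni et al., 2018; Armstrong, 2022; Bugni and Gao, 2023) and adjustment by nonlinear or penalized regression (Bloniarz et al., 2016; Wager et al., 2016; Cohen and Fogarty, 2024). Apart from JLTZ, the closest paper is Kakehi (2026). He observes that good predictions of the outcome and of the treatment need not combine into a good adjustment for a ratio, and he predicts the relevant combination directly, using a preliminary estimate of the ratio. Like the calibration step of Cohen and Fogarty and of JLTZ, this remedy passes information between the arms. We prove that some such exchange is necessary and find the order of the loss without it. To our knowledge, neither result has appeared before.

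The second literature concerns almost additive maps between Banach spaces. Enflo et al.\ (1975) and Kalton and Peck (1979) showed that an almost additive homogeneous map on Euclidean space can be far from every linear map, and that the extremal distance is logarithmic in the dimension. Our lower bound adapts their repeated-doubling argument. Averaging over penalties is a statistical version of the construction of such maps by real interpolation in Jawerth et al.\ (1986). The third literature combines points of the Lasso path to predict a single response (Bellec, 2016; Feng and Liu, 2020). Our weights are fixed in advance, and their purpose is to let fits of different responses be added.

\textbf{Acronyms and notation.} NA denotes the unadjusted estimator of Bugni and Gao (2023), and PA our path-averaged estimator. As in JLTZ, the labels L, NL, F, NP and R denote their linear, logistic, recalibrated, sieve and Lasso estimators. The letter $C$ denotes positive constants that depend only on $c$ and $B$ in Assumption \ref{ass:1}.

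\section{Setting and Arm-Wise Estimators}

\subsection{Setup}

Unit $i\le n$ has potential outcomes $Y_i(1),Y_i(0)$, binary potential treatments $D_i(1),D_i(0)$, a stratum $S_i\in\mathcal S$, and covariates $X_i$. It is assigned to arm $A_i\in\{0,1\}$, and we observe $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. The LATE is $\tau=\E[Y(1)-Y(0)\mid D(1)>D(0)]$. A superscript $(n)$ collects a variable over the sample.

Let $I_a(s)=\{i:A_i=a,S_i=s\}$ have size $n_a(s)$, and put $n(s)=n_0(s)+n_1(s)$, $\hat p(s)=n(s)/n$ and $\hat\pi(s)=n_1(s)/n(s)$. The target assignment probability is $\pi(s)$, and $\eta_n=\max_s|\hat\pi(s)-\pi(s)|$. The researcher has a vector of regressors $\Psi(x)=(\Psi_1(x),\dots,\Psi_p(x))^\top$.

\begin{ass}\label{ass:1}
\begin{enumerate}[label=(\roman*)]
\item The vectors $(Y_i(1),Y_i(0),D_i(1),D_i(0),S_i,X_i)$ are i.i.d.\ with law $P$, and they are jointly independent of $A^{(n)}$ given $S^{(n)}$.
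\item $Y(1),Y(0)\in[0,1]$, $D(1)\ge D(0)$, and $P(D(1)>D(0))>0$.
\item For some $c\in(0,1/2)$ and all $a,s$, we have $c\le\pi(s)\le1-c$ and $n_a(s)\ge\max(cn,2)$.
\item $\sup_{l,x}|\Psi_l(x)|\le B$.
\end{enumerate}
\end{ass}

We make three comments. First, $\mathcal P$ denotes the set of all laws that satisfy (ii) and have given positive stratum probabilities. It imposes no model for the regressions, and $|\tau|\le1$ throughout. Second, \emph{all moments of statistics are conditional on $(S^{(n)},A^{(n)})$}, so our results apply to any CAR. Third, under the assignment rules in JLTZ, (iii) holds for some $c$ with probability tending to one, and their Assumption 2 gives $\eta_n=O_p(n^{-1/2})$.

\subsection{Arm-Wise Estimators}

Define the arm means $G_a=\sum_s\hat p(s)\E[Y(D(a))\mid S=s]$ and $H_a=\sum_s\hat p(s)\E[D(a)\mid S=s]$. We call an estimator \emph{arm-wise} if
\[
\hat\tau=\frac{\hat G_1-\hat G_0}{\hat H_1-\hat H_0},
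\]
where the square-integrable pair $(\hat G_a,\hat H_a)$ is computed from $(S^{(n)},A^{(n)},X^{(n)})$, a shared random seed, and the responses $\{(Y_i,D_i):A_i=a\}$. Its scaled bias is
\[
b_n=\sqrt n\,\sup_{P\in\mathcal P}\max_{a}\max\{|\E\hat G_a-G_a|,\ |\E\hat H_a-H_a|\}.
\]
We say it is \emph{unbiased} if $b_n=0$. This refers to the four means and not to their ratio.

\begin{ex}\label{ex:1}
Let $\nabla_sf$ be the average of $f(X_i)$ over $I_1(s)$ minus its average over $I_0(s)$, and let $\bar Y_{a,s}$ be the mean outcome in $I_a(s)$. The general estimator of JLTZ has
\begin{equation}\label{eq:jltz}
\hat G_a=\sum_s\hat p(s)\big\{\bar Y_{a,s}-(a-\hat\pi(s))\,\nabla_s\hat\mu^Y_{a,s}\big\},
\end{equation}
and $\hat H_a$ has the same form with $D$ in place of $Y$. It is arm-wise if the fitted functions $\hat\mu^Y_{a,s},\hat\mu^D_{a,s}$ use no responses from the other arm. Hence NA (zero fits), L, NL, NP and R have the arm-wise form, and F does not.
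\end{ex}

\begin{ex}[Cross-fitting]\label{ex:2}
Split $I_a(s)$ into halves $I_a^1(s)$ and $I_a^2(s)$, whose sizes differ by at most one, without using covariates or responses. Define $\nabla_{s,k}$ like $\nabla_s$, using $I_1^k(s)$ and $I_0^k(s)$. In \eqref{eq:jltz}, replace $\nabla_s\hat\mu^Y_{a,s}$ by $\frac12\sum_{k=1}^2\nabla_{s,k}\hat\mu^Y_{a,s,k}$, where $\hat\mu^Y_{a,s,k}$ is trained on $I_a^{3-k}(s)$, and do the same for $D$. The result is arm-wise and unbiased for every learner with square-integrable output.
\end{ex}

\subsection{Gain and Harm}

A Wald ratio need not have moments, so we work with its linearization
\[
\xi=\sqrt n\big\{(\hat G_1-G_1)-(\hat G_0-G_0)-\tau(\hat H_1-H_1)+\tau(\hat H_0-H_0)\big\},\qquad V(P)=\E\xi^2 .
\]
We have $\sqrt n(\hat\tau-\tau)=(\xi+\xi_S)/(\hat H_1-\hat H_0)$, where $\xi_S=\sqrt n\{G_1-G_0-\tau(H_1-H_0)\}$ is the same for every estimator. Thus $V$ is the finite-sample counterpart of $\sigma_1^2+\sigma_0^2$ in Theorem 3.1 of JLTZ, the part of the variance that adjustment can change.

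Let $\mu^Y(a,s,x)=\E[Y(D(a))\mid S=s,X=x]$ and $\mu^D(a,s,x)=\E[D(a)\mid S=s,X=x]$. Put
\begin{gather*}
u_a(s,x)=\mu^Y(a,s,x)-\tau\mu^D(a,s,x),\qquad m(s,x)=(1-\hat\pi(s))u_1(s,x)+\hat\pi(s)u_0(s,x),\\
W(f)=\frac1{\sqrt n}\sum_{i}\Big(\frac{A_i}{\hat\pi(S_i)}-\frac{1-A_i}{1-\hat\pi(S_i)}\Big)f(S_i,X_i),\qquad \kappa_s=\frac{\hat p(s)}{\hat\pi(s)(1-\hat\pi(s))}.
\end{gather*}
Adding a function of $s$ to $f$ leaves $W(f)$ unchanged, and $\E W(f)^2=\sum_s\kappa_s\Var(f\mid S=s)$. If the true regressions are used in \eqref{eq:jltz}, then $\xi$ equals
\[
\xi_*=\frac1{\sqrt n}\sum_i\Big\{\frac{A_i(Y_i-\tau D_i-u_1)}{\hat\pi(S_i)}-\frac{(1-A_i)(Y_i-\tau D_i-u_0)}{1-\hat\pi(S_i)}+u_1-u_0-\E[u_1-u_0\mid S_i]\Big\},
\]
where $u_a=u_a(S_i,X_i)$. Its variance $V^*$ is the value of $V$ that corresponds to the SEB in Theorem 4.1 of JLTZ.

The weights in $W$ sum to zero in each stratum, so $\xi_*$ is uncorrelated with every $W(f)$. Suppose nonrandom working models are used in \eqref{eq:jltz}, and let $\overline m$ be formed from them as $m$ is formed from the true regressions. Then
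\begin{equation}\label{eq:dec}
\xi=\xi_*+W(m-\overline m),\qquad V=V^*+\sum_s\kappa_s\Var(m-\overline m\mid S=s).
\end{equation}
The case $\overline m=0$ gives $\xi_{NA}$ and $V_{NA}$. For any arm-wise estimator, we define
\[
\Gain(P)=V_{NA}(P)-V(P),\qquad \Harm=\sup_{P\in\mathcal P}\max\{V(P)-V_{NA}(P),\,0\}.
\]

\section{The Lower Bound}

\begin{ass}\label{ass:2}
There is a covariate law $Q$ under which $\Psi_1,\dots,\Psi_p$ are orthonormal and have mean zero.
\end{ass}

The main effects of $p$ covariates with values $\pm1$ satisfy this assumption. We call the regressors \emph{saturated} if $X\in\{-1,1\}^d$ with $d\ge2$, $Q$ is uniform, and $\Psi$ lists all $p=2^d-1$ products of nonempty sets of coordinates.

We ask for a gain only in very simple cases. Let $\mathcal P_1(\alpha)$ consist of the laws in $\mathcal P$ with binary outcomes and $X\sim Q$ in every stratum such that, for some $l\le p$ and some choice of the two signs,
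\[
\mu^D(1,s,x)=\tfrac58,\quad \mu^D(0,s,x)=\tfrac18,\quad \mu^Y(1,s,x)=\tfrac12,\quad \mu^Y(0,s,x)=\tfrac12\pm\tfrac1{32}\pm\frac{\alpha\Psi_l(x)}{\pi(s)} .
\]
Three regressions are constant and the fourth involves one regressor, so the sparse working models behind R are exactly right. By \eqref{eq:dec}, the available gain $V_{NA}-V^*$ equals $\Gamma(\alpha)=\alpha^2\sum_s\kappa_s\hat\pi(s)^2/\pi(s)^2$, which lies between $\alpha^2/C$ and $C\alpha^2$.

\begin{thm}\label{thm:lower}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $0<\alpha\le\alpha_0:=c/(2048B)$. Every arm-wise estimator with $b_n\le1$ satisfies
\[
\inf_{P\in\mathcal P_1(\alpha)}\Gain(P)\le C\log^2n\,\Big\{\Harm+\eta_n^2+b_n^{2/3}+\alpha^2\iota(\alpha)\Big\}+C\alpha^2\Big(\frac np+\frac1n\Big).
\]
Here $\iota(\alpha)=0$ if the regressors are saturated, and $\iota(\alpha)=\exp\{-1/(C\alpha^2)\}$ otherwise.
\end{thm}

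Four points help in reading this result. First, take saturated regressors and $\eta_n=b_n=0$. An estimator that does no harm can then guarantee only a share $O(n/p+1/n)$ of the available gain on $\mathcal P_1(\alpha_0)$. Yet the relevant regressor can be identified from $O(\log p)$ observations.

Second, the harm occurs at regular distributions. The proof evaluates it only where outcomes are binary, half of the units comply, and all strata share a LATE of absolute value at most $1/16$. There $\xi_S=0$ and $V_{NA}\le C$, so the bound also applies to relative efficiency. These distributions depend on $\pi(s)$ but not on the realized assignment.

Third, the theorem places no restriction on computation, tuning or functional form. It covers the cross-fitted versions of L, NL, NP and R. For in-sample fits it is informative when $b_n=o(\log^{-3}n)$, a condition that we do not verify for any particular fit. It does not conflict with JLTZ, whose comparisons assume a fixed dimension or an approximately correct model.

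Fourth, the mechanism is that the treated arm does not know $\tau$, because $\tau$ also depends on the control mean. The same treated-arm output must therefore offset the control-arm output for three different values of $\tau$. This forces the control-arm fit to be nearly additive in its regression function. After $O(\log n)$ rounds of addition, single regressors combine into a function that cannot be learned from $n$ observations.

\section{Specific Adjustments}

\subsection{Lasso with One Penalty}

The population Lasso minimizes an expected loss plus a multiple of $\|\beta\|_1$, with an unpenalized intercept. The loss is half the squared error for $Y$. For $D$ it is either that loss or the logistic negative log-likelihood.

\begin{thm}\label{thm:one}
Let Assumption \ref{ass:1} hold with saturated regressors and $\hat\pi(s)=\pi(s)=1/2$. Let $0<\lambda\le 2^{-14}c$ and $p\ge\lambda^{-2}$. There is $P\in\mathcal P$ with the following property. If the working models in \eqref{eq:jltz} are population Lasso fits with any penalties in $[\lambda,16\lambda]$, then $V(P)\ge V_{NA}(P)+1/C$.
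\end{thm}

The loss does not shrink with $\lambda$, and it is present with no estimation error at all. Each fit leaves a shrinkage residual, and the residuals do not cancel when the regression functions do.

\subsection{The Path-Averaged Lasso}

Fix an integer $J\ge1$ and penalties $\lambda_j=2^{1-j}\lambda_1$ for $j\le J$. Put $\theta=\arcsin(1)/J$ and
\[
w_j=\sin(j\theta)-\sin((j-1)\theta).
\]
These weights are positive and sum to one. Our estimator rests on the following deterministic inequality.

\begin{lem}\label{lem:path}
Let $x_1,\dots,x_N$ and $\Psi_1,\dots,\Psi_p$ lie in a real vector space with a positive semidefinite inner product. Let $\beta_{ij}$ minimize $\frac12\|x_i-\Psi^\top\beta\|^2+\lambda_j\|\beta\|_1$, and put $\overline x_i=\sum_jw_j\Psi^\top\beta_{ij}$. Then, for all $t\in\mathbb R^N$ and $\beta\in\mathbb R^p$,
\[
\Big\|\sum_it_i(x_i-\overline x_i)\Big\|^2\le\Big\|\sum_it_ix_i-\Psi^\top\beta\Big\|^2+2\lambda_1\|t\|_1\|\beta\|_1+\frac8{J^2}\|t\|_1\sum_i|t_i|\,\|x_i\|^2 .
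\]
\end{lem}

The fits $\overline x_i$ do not depend on $t$. This matters because in our application $t$ involves the unknown $\tau$.

To define PA, take the halves from Example \ref{ex:2} and let $I^k(s)=I_0^k(s)\cup I_1^k(s)$. Let $\langle f,g\rangle_{s,k}$ be the covariance of $f(X)$ and $g(X)$ under the empirical distribution of $I^k(s)$. For $b\in\{Y,D\}$, let $\hat q^b_{a,s,k}$ be the vector of empirical covariances between $\Psi(X_i)$ and the response $b_i$ over $I_a^{3-k}(s)$. Define
\begin{equation}\label{eq:lasso}
\hat\beta^b_{a,s,k}(\lambda)=\operatorname*{arg\,min}_{\|\beta\|_1\le1/\lambda}\Big\{\tfrac12\|\Psi^\top\beta\|_{s,k}^2-\beta^\top\hat q^b_{a,s,k}+\lambda\|\beta\|_1\Big\},
\end{equation}
taking the minimizer of least Euclidean norm. As in Kakehi (2026), the arms use a common Gram matrix, which involves no responses. PA is the estimator of Example \ref{ex:2} with
\[
\hat\mu^b_{a,s,k}=\sum_{j=1}^Jw_j\,\Psi^\top\hat\beta^b_{a,s,k}(\lambda_j).
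\]
Write $\delta_n=\sqrt{\log(2p)/n}$ and
\[
\mathcal A(\lambda)=\sum_s\kappa_s\inf_{\beta}\big\{\Var(m-\Psi^\top\beta\mid S=s)+4\lambda\|\beta\|_1\big\}.
\]

\begin{thm}\label{thm:pa}
Let Assumption \ref{ass:1} hold, and let $\delta_n\le\lambda_J\le\lambda_1\le1$. Then PA is arm-wise and unbiased, and for every $P\in\mathcal P$,
\[
V\le V^*+\mathcal A(\lambda_1)+\frac8{J^2}\sum_s\kappa_s+C\sqrt{\delta_n/\lambda_J}.
\]
In particular, $\Harm\le C(J^{-2}+\sqrt{\delta_n/\lambda_J})$.
\end{thm}

We note three consequences. First, suppose $\delta_n<1$, fix $\varepsilon\in(0,1/2)$, and take
\begin{equation}\label{eq:tune}
\lambda_1=\delta_n^{1-2\varepsilon},\qquad J=\lceil\varepsilon\log_2(1/\delta_n)\rceil .
\end{equation}
Then $\lambda_J\ge\delta_n^{1-\varepsilon}$. The harm is therefore $O(1/\log^2n)$ whenever $\log p\le n^{1-c}$.

Second, PA attains the SEB, in the sense that $V-V^*\to0$, if in addition $\mathcal A(\lambda_1)\to0$. For this it suffices that $m$ be approximated in mean square in each stratum by $o((n/\log (2p))^{1-2\varepsilon})$ regressors, with coefficient vectors of bounded Euclidean norm. The four individual regressions may be dense or misspecified, and no eigenvalue condition is needed. Theorem 5.7 of JLTZ assumes that each of the four has $o(\sqrt n)$ relevant terms, although it allows unbounded outcomes.

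Third, the infimum in $\mathcal A$ includes the best linear adjustment on any fixed set of regressors. So PA is asymptotically at least as efficient as L based on that set.

\subsection{Perfect Compliance or a Shared Value of the LATE}

Suppose both arms are given a nonrandom number $t\in[-1,1]$. In Example \ref{ex:2}, set $\hat\mu^D=0$. Obtain $\hat\mu^Y_{a,s,k}$ from one fit \eqref{eq:lasso} to the response $Y-tD$, with penalty $\lambda/(1-\hat\pi(s))$ in arm 1 and $\lambda/\hat\pi(s)$ in arm 0.

\begin{thm}\label{thm:full}
Let Assumption \ref{ass:1} hold, and let $\delta_n\le\lambda\le1$. This estimator is unbiased, and for every $P\in\mathcal P$,
\[
V\le V^*+\mathcal A(\lambda)+C\sqrt{\delta_n/\lambda}+C|t-\tau| .
\]
The last term can be dropped if $\mu^D(a,s,x)$ does not depend on $x$, and in particular under perfect compliance.
\end{thm}

Take $\lambda=\delta_n^{1/3}$. Under perfect compliance, the arm-wise choice $t=0$ has harm $O(\delta_n^{1/3})$. It is also within $O(\delta_n^{1/3})$ of $V^*$ when $m$ is a bounded multiple of one regressor. Under imperfect compliance the same holds if $|t-\tau|\le\delta_n^{1/3}$, so the information that the arms lack is a single number.

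\section{The Optimal Rate}

\subsection{Matching Bounds}

Let $\mathcal H_n(\alpha,\gamma)$ be the infimum of $\Harm$ over the unbiased arm-wise estimators that satisfy $\Gain(P)\ge\gamma\,\Gamma(\alpha)$ for all $P\in\mathcal P_1(\alpha)$.

\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold with $n^2\le p\le e^{\sqrt n}$, $\eta_n\le n^{-1/3}$ and $n\ge C$.
\begin{enumerate}[label=(\roman*)]
\item If the regressors are saturated and $n^{-1/2}\le\gamma\le1-c$, then
\[
\frac{\gamma}{C\log^2n}\le\mathcal H_n(\alpha_0,\gamma)\le\frac{C\gamma}{\log^2n}.
\]
\item For general regressors, let $\alpha_n=(C_1\log\log n)^{-1/2}$ for a suitable constant $C_1=C_1(c,B)$. If $c\le\gamma\le1-c$, then
\[
\frac{1}{C\log^2n\,\log\log n}\le\mathcal H_n(\alpha_n,\gamma)\le\frac{C}{\log^2n}.
\]
\end{enumerate}
\end{thm}

Part (i) determines the trade-off between gain and harm up to constants. We do not know whether the factor $\log\log n$ in part (ii) can be removed.

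\subsection{Implications for Practice}

When the arms may exchange information, our results support doing so, by recalibrating as in F or by sharing a preliminary estimate as in Kakehi (2026). When the arms must be modeled separately, PA has the best possible order of worst-case harm in the setting of Theorem \ref{thm:rate}(i). It needs only $O(\log n)$ points of each Lasso path. We have not optimized the constants, so the theorems do not give the numerical size of the loss at a particular sample size.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $\|\cdot\|$ is the norm of $L^2(Q)$, ``centered'' means mean zero under $Q$, and $\epsilon_0=\eta_n^2+b_n^{2/3}$. Step 1 constructs the distributions and Step 2 bounds the gain by a linear expression. Step 3 eliminates the treated arm from that expression. Steps 4 and 5 move from one regressor to an unlearnable function. Two lemmas are deferred to Appendix \ref{app:lem}.

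\textbf{Step 1.} For $r\in\{-1,0,1\}$, let $\tau_r=r/16$. Let $y,g,v$ be centered functions of $x$ bounded by $c/32$. Define $P(r,y,g,v)$ as follows. In each stratum $X\sim Q$. Given $S=s$ and $X=x$, a unit is an always-taker with probability $1/8$, a complier with probability $\omega=\frac12+g(x)/(1-\pi(s))$, and a never-taker otherwise. Its potential outcomes are independent Bernoulli variables. Their means are $1/2$ for noncompliers. For compliers, the means of $Y(1)$ and $Y(0)$ are
\[
\frac12+\frac{y(x)}{(1-\pi(s))\,\omega}\qquad\text{and}\qquad\frac12+\frac{v(x)/\pi(s)-\tau_r/2}{\omega}.
\]
We have $|\omega-\frac12|\le\frac1{32}$, and both means are within $2/15$ of $1/2$. So the law is well defined, and
\[
\mu^Y(1,\cdot)=\frac12+\frac y{1-\pi},\quad \mu^Y(0,\cdot)=\frac12-\frac{\tau_r}2+\frac v\pi,\quad \mu^D(1,\cdot)=\frac58+\frac g{1-\pi},\quad\mu^D(0,\cdot)=\frac18 .
\]
In each stratum the complier share is $1/2$ and the LATE is $\tau_r$. Up to a function of $s$,
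\begin{equation}\label{eq:m}
m=\frac{1-\hat\pi}{1-\pi}(y-\tau_rg)+\frac{\hat\pi}{\pi}v,
\end{equation}
which is uniformly within $C\eta_n$ of $y-\tau_rg+v$.

In arm 1, the units with $D=0$ have Bernoulli$(1/2)$ outcomes. So the law of $(Y,D)$ given $(S,X)$ is determined by $\mu^Y(1,\cdot)$ and $\mu^D(1,\cdot)$, and it depends only on $(y,g)$. In arm 0, the units with $D=1$ have Bernoulli$(1/2)$ outcomes, so that law depends only on $(r,v)$.

\textbf{Step 2.} Put $\Delta_a^Y=\sqrt n(\hat G_a^{NA}-\hat G_a)$ and $\Delta_a^D=\sqrt n(\hat H_a^{NA}-\hat H_a)$. Under $P=P(r,y,g,v)$, let
\[
\Delta=\xi_{NA}-\xi=(\Delta_1^Y-\tau_r\Delta_1^D)-(\Delta_0^Y-\tau_r\Delta_0^D).
\]
Then
\begin{equation}\label{eq:gain}
\Gain(P)=2\E[\Delta\,\xi_{NA}]-\E\Delta^2 .
\end{equation}
For a bounded function $w$ of $x$, write $\xi_{NA}=\xi_*+W(w)+W(m-w)$. Lemma \ref{lem:score} gives $2\E[\Delta\xi_*]\le\frac12\E\Delta^2+Cb_n^{2/3}$. Also $2\E[\Delta W(m-w)]\le\frac12\E\Delta^2+2\E W(m-w)^2$.

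By Step 1, $\Lambda^b(y,g;w):=\E[\Delta_1^bW(w)]$ does not depend on $(r,v)$. Likewise,
\[
\Theta_r(v;w):=-\E[(\Delta_0^Y-\tau_r\Delta_0^D)W(w)]
\]
does not depend on $(y,g)$. Both are linear in $w$. Combining these facts with \eqref{eq:m}, we obtain
\begin{equation}\label{eq:lin}
\Gain(P)\le2\big\{\Lambda^Y(y,g;w)-\tau_r\Lambda^D(y,g;w)+\Theta_r(v;w)\big\}+C\|y-\tau_rg+v-w\|^2+C\epsilon_0 .
\end{equation}

\textbf{Step 3.} Let $v_1,v_0,v_{-1}$ be centered and bounded by $c/512$. Set
\[
z=\tfrac14(v_1+v_{-1}-2v_0),\qquad y=-z-v_0,\qquad g=8(v_1-v_{-1}).
\]
Then $y$ and $g$ are bounded by $c/32$. Moreover, $y-\tau_rg+v_r$ equals $z$ for $r=\pm1$ and $-z$ for $r=0$. Apply \eqref{eq:lin} to $P(r,y,g,v_r)$, using $w$ for $r=\pm1$ and $-w$ for $r=0$. Add the three inequalities, counting $r=0$ twice. The terms in $\Lambda^Y$ and $\Lambda^D$ cancel. Each gain is at least $-\Harm$, so
\begin{equation}\label{eq:three}
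-2\Harm\le\Theta_1(v_1;w)+\Theta_{-1}(v_{-1};w)-2\Theta_0(v_0;w)+C\|z-w\|^2+C\epsilon_0 .
\end{equation}

Now take four centered functions $v_1,v_{-1},\tilde v_1,\tilde v_{-1}$ bounded by $c/512$, and let $v_0$ be their average. The triple $(\tilde v_1,v_0,\tilde v_{-1})$ has $z=\tilde z:=(\tilde v_1+\tilde v_{-1}-v_1-v_{-1})/8$, and the triple $(v_1,v_0,v_{-1})$ has $z=-\tilde z$. Apply \eqref{eq:three} to the first with $w$ and to the second with $-w$, and add. Then $\Theta_0$ cancels, leaving
\begin{equation}\label{eq:four}
\Theta_1(v_1;w)+\Theta_{-1}(v_{-1};w)-\Theta_1(\tilde v_1;w)-\Theta_{-1}(\tilde v_{-1};w)\le4\Harm+C\|\tilde z-w\|^2+C\epsilon_0 .
\end{equation}

\textbf{Step 4.} Take $K$, the laws $\nu_0,\dots,\nu_K$ and the truncation $[f]$ from Lemma \ref{lem:ladder}, with $M=c/(2048\alpha)\ge B$. Put $\epsilon=\epsilon_0+\alpha^2\iota(\alpha)$ and $a_k=\alpha(1+k/K)$. Each function $a_k[f]$ is centered and bounded by $4\alpha M=c/512$. Define
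\[
\rho_k=\E_{f\sim\nu_k}\big\{\Theta_1(a_k[f];f)+\Theta_{-1}(a_k[f];f)\big\}.
\]
Draw $(f,f',\tilde f,\tilde f')$ as in Lemma \ref{lem:ladder}(ii), and use \eqref{eq:four} with
\[
(v_1,v_{-1})=a_k([f],[f']),\qquad(\tilde v_1,\tilde v_{-1})=a_{k+1}([\tilde f],[\tilde f']),\qquad w=\frac{\alpha(f+f')}{8K}=\frac{\alpha(\tilde f+\tilde f')}{8K}.
\]
Without truncation $\tilde z$ would equal $w$, so Lemma \ref{lem:ladder}(iv) gives $\E\|\tilde z-w\|^2\le C\alpha^2\iota(\alpha)$. Since $\Theta_1$ is linear in its second argument and $\E[f'\mid f]=0$,
\[
\E\,\Theta_1(a_k[f];f+f')=\E\,\Theta_1(a_k[f];f).
\]
The other three terms simplify in the same way. Taking expectations in \eqref{eq:four} therefore gives $\alpha(\rho_k-\rho_{k+1})/(8K)\le4\Harm+C\epsilon$. Summing over $k<K$ yields
\begin{equation}\label{eq:chain}
\alpha\rho_0\le\alpha\rho_K+32K^2\Harm+CK^2\epsilon .
\end{equation}

\textbf{Step 5.} For $f\sim\nu_0$ and $r=\pm1$, we have $[f]=f$ and $P(r,0,0,\alpha f)\in\mathcal P_1(\alpha)$. Apply \eqref{eq:lin} with $w=\alpha f$ and average over $f$ and $r$. The terms $\Lambda^b(0,0;\alpha f)$ average to zero because $\E f=0$. Thus
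\begin{equation}\label{eq:start}
\inf_{P\in\mathcal P_1(\alpha)}\Gain(P)\le\alpha\rho_0+C\epsilon .
\end{equation}

It remains to bound $\rho_K$. Fix $r=\pm1$, draw $f\sim\nu_K$, and generate the data from $P(r,0,0,2\alpha[f])$. Expectations now include $f$. The statistic $\Delta$ is the same for all $f$, and $\E[\Delta W(f)]=\E\,\Theta_r(2\alpha[f];f)$ because $\E f=0$. By \eqref{eq:gain},
\begin{equation}\label{eq:end}
2\alpha\,\E[\Delta W(f)]\le\Harm+2\E\big[\Delta\{\xi_{NA}+\alpha W(f)\}\big]-\E\Delta^2 .
\end{equation}
Write $W=W_1-W_2$, where
\[
W_1(f)=\frac1{\sqrt n}\sum_i\frac{A_if(X_i)}{\hat\pi(S_i)(1-\hat\pi(S_i))},\qquad W_2(f)=\frac1{\sqrt n}\sum_i\frac{f(X_i)}{1-\hat\pi(S_i)} .
\]
For a fixed centered function, each has second moment at most $C$ times its squared norm. By \eqref{eq:m} and Lemma \ref{lem:ladder}(iv),
\[
\xi_{NA}+\alpha W(f)=T+3\alpha W_1(f)+R,\qquad T=\xi_*-3\alpha W_2([f]),\qquad \E R^2\le C\epsilon .
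\]
Lemma \ref{lem:score} applies to $T$ conditionally on $f$.

Let $\hat f$ be the conditional mean of $f$ given the data and the seed. Then $\E[\Delta W_1(f)]=\E[\Delta W_1(\hat f)]$. Only the control responses have a conditional law that depends on $f$. So $\hat f$ is a centered function determined by the control units' data, and it is independent of the treated units' covariates. Hence $\E W_1(\hat f)^2\le C\E\|\hat f\|^2$.

Now condition on the covariates, which are independent of $f$. The responses take at most $4^n$ values, so the direction of $\hat f$ ranges over a set $\mathcal U$ of at most $4^n$ unit vectors. We have $\|\hat f\|\le\E[\max_{h\in\mathcal U}|\langle f,h\rangle|\mid\text{data}]$. Jensen's inequality and Lemma \ref{lem:ladder}(iii) give $\E\|\hat f\|^2\le C(n/p+1/n)$.

In \eqref{eq:end}, use Lemma \ref{lem:score} for $T$, and use $2\E[\Delta Z]\le\frac12\E\Delta^2+2\E Z^2$ for $Z=3\alpha W_1(\hat f)+R$. Averaging over $r=\pm1$ gives
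\[
\alpha\rho_K\le\Harm+C\alpha^2(n/p+1/n)+C\epsilon .
\]
Together with \eqref{eq:chain}, \eqref{eq:start} and $K\le C\log n$, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:one}}

Let $\alpha=c/1024$, and choose an integer $k\ge0$ with $2^k\lambda\in(\alpha/32,\alpha/16]$. Then $2^{2k+1}\le\lambda^{-2}\le p$, so $d\ge2k+1$. The function
\[
f(x)=x_{2k+1}\prod_{l=1}^k\tfrac12(1+x_{2l-1}+x_{2l}-x_{2l-1}x_{2l})
\]
takes the values $\pm1$, and it is a sum of $4^k$ distinct regressors with coefficients $\pm2^{-k}$. Take $P=P(1,\alpha f,32\alpha f,\alpha f)$ from Appendix \ref{app:lower}. By \eqref{eq:m}, $m$ is constant, so $V_{NA}=V^*$. Up to constants, both outcome regressions equal $2\alpha f$, while $\mu^D(1,\cdot)$ equals $64\alpha f$. The constant $\mu^D(0,\cdot)$ is fitted exactly.

Let $\mu$ be one of the three nonconstant regressions, with penalty $\lambda'\le16\lambda$. We claim that its fit is $\mu-2^k\lambda'f$. Since $2^k\lambda'\le\alpha$, this function is a constant plus a positive multiple of $f$. So is its logit, because $f$ takes only two values. The residual $2^k\lambda'f$ has mean zero. Its inner product with a regressor is $\lambda'$ times the sign of that regressor's coefficient in $f$, and is zero if the regressor does not appear in $f$. These are the optimality conditions for either loss. Fitted values are unique by strict convexity, so the claim follows.

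Write $\lambda_a^b$ for the penalty used for response $b$ in arm $a$ of a given stratum. Up to a constant,
\[
m-\overline m=2^{k-1}\big(\lambda_1^Y+\lambda_0^Y-\lambda_1^D/16\big)f,
\]
and the factor in parentheses is at least $\lambda$. Since $\sum_s\kappa_s=4$, \eqref{eq:dec} gives $V-V_{NA}\ge4^k\lambda^2\ge(\alpha/32)^2$. \qed

\section{Proof of Lemma \ref{lem:path}}

Put $m=\sum_it_ix_i$, $e_j=\sum_it_i\Psi^\top\beta_{ij}$ and $r_j=m-e_j$. We must bound $\|\sum_jw_jr_j\|^2$. The optimality conditions of the Lasso give
\begin{equation}\label{eq:kkt}
|\langle\Psi_l,r_j\rangle|\le\|t\|_1\lambda_j\qquad\text{for all }l,j.
\end{equation}

\textbf{Step 1.} Let $c_{jk}=\langle e_{j\wedge k},r_{j\vee k}\rangle$. By \eqref{eq:kkt} and the bound $\lambda_j+2\sum_{k>j}\lambda_k\le3\lambda_j$,
\[
\sum_{j,k}|c_{jk}|\le3\|t\|_1\sum_i|t_i|\sum_j\lambda_j\|\beta_{ij}\|_1 .
\]
Let $M_i(\lambda)\in[0,\frac12\|x_i\|^2]$ be the minimum of the Lasso criterion for $x_i$ at penalty $\lambda$. Using $\beta_{ij}$ as a candidate at penalty $\lambda_j/2$ shows that $\lambda_j\|\beta_{ij}\|_1\le2\{M_i(\lambda_j)-M_i(\lambda_j/2)\}$. The sum over $j$ telescopes to at most $\|x_i\|^2$. Hence, whatever the value of $J$,
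\begin{equation}\label{eq:cross}
\sum_{j,k}|c_{jk}|\le3\|t\|_1\sum_i|t_i|\,\|x_i\|^2 .
\end{equation}

\textbf{Step 2.} Let $w_j'=\cos((j-1)\theta)-\cos(j\theta)$. These weights are also positive and sum to one. (Pairing sines with cosines is familiar from localization formulas in spectral theory.) We have
\[
\langle r_j,r_k\rangle=\langle m,r_{j\vee k}\rangle-c_{jk},\qquad\langle e_j,e_k\rangle=\langle m,e_{j\wedge k}\rangle-c_{jk}.
\]
For each $l\le J$,
\[
\sum_{j\vee k=l}w_jw_k=\sin^2(l\theta)-\sin^2((l-1)\theta)=\sum_{j\wedge k=l}w_j'w_k',
\]
and these numbers sum to one over $l$. Since $r_l+e_l=m$, it follows that
\begin{equation}\label{eq:pyth}
\Big\|\sum_jw_jr_j\Big\|^2+\Big\|\sum_jw_j'e_j\Big\|^2=\|m\|^2-\sum_{j,k}(w_jw_k+w_j'w_k')\,c_{jk}.
\end{equation}
The vector $(w_j,w_j')$ has length $2\sin(\theta/2)\le\theta$. So $|w_jw_k+w_j'w_k'|\le\theta^2$, and $3\theta^2\le8/J^2$.

\textbf{Step 3.} Let $f=\Psi^\top\beta$ and $\bar e=\sum_jw_j'e_j=m-\sum_jw_j'r_j$. By \eqref{eq:kkt},
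\[
\|\bar e\|^2\ge2\langle\bar e,f\rangle-\|f\|^2\ge\|m\|^2-\|m-f\|^2-2\lambda_1\|t\|_1\|\beta\|_1 .
\]
Substituting this and \eqref{eq:cross} into \eqref{eq:pyth} proves the lemma. \qed

\section{Proofs of Theorems \ref{thm:pa} and \ref{thm:full}}

\textbf{Proof of Theorem \ref{thm:pa}.} The estimator is arm-wise by construction. We use three steps for the remaining claims.

\textbf{Step 1.} Condition on all data outside $I^k(s)$ and on the unordered list of covariates in $I^k(s)$. The fits $\hat\mu^b_{a,s,k}$ are then fixed, and all allocations of that list to the units of $I^k(s)$ are equally likely. Let $N_a=|I_a^k(s)|$ and $N=N_0+N_1$. For a function $f$ that is fixed under this conditioning, the formulas for sampling without replacement show that $\nabla_{s,k}f$ has mean zero and variance
\begin{equation}\label{eq:srs}
\Big(\frac1{N_1}+\frac1{N_0}\Big)\frac N{N-1}\,\|f\|_{s,k}^2 .
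\end{equation}
In particular, PA is unbiased.

\textbf{Step 2.} Fix $(a,b,s,k)$ and suppress these indices. Let $\beta(\lambda)$ solve \eqref{eq:lasso} with $\hat q$ replaced by $q=\langle\Psi,\mu\rangle$, where $\mu=\mu^b(a,s,\cdot)$. Up to a constant, its criterion is $\frac12\|\mu-\Psi^\top\beta\|^2+\lambda\|\beta\|_1$. Unconstrained minimizers have $\lambda\|\beta\|_1\le\frac12\|\mu\|^2<1$, so the constraint does not bind.

At any feasible $\beta$, each of the two criteria exceeds its minimum by at least half the squared distance from $\Psi^\top\beta$ to its own fit. Adding the two resulting inequalities gives
\[
\|\Psi^\top(\hat\beta(\lambda)-\beta(\lambda))\|^2\le(\hat q-q)^\top(\hat\beta(\lambda)-\beta(\lambda))\le2\|\hat q-q\|_\infty/\lambda .
\]
Both $\hat q$ and $q$ are empirical covariances of bounded variables, and they have the same population value. Hoeffding's inequality and a union bound give $\E\|\hat q-q\|_\infty\le C\delta_n$. With $\overline\mu=\sum_jw_j\Psi^\top\beta(\lambda_j)$, convexity yields
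\begin{equation}\label{eq:est}
\E\|\hat\mu-\overline\mu\|^2\le C\delta_n/\lambda_J .
\end{equation}

\textbf{Step 3.} Form $\hat m_{s,k}$ from the functions $\hat\mu$, and $\overline m_{s,k}$ from the functions $\overline\mu$, in the way $m$ is formed from the true regressions. For a family $f=(f_{s,k})$, let $W'(f)=\frac{\sqrt n}2\sum_{s,k}\hat p(s)\nabla_{s,k}f_{s,k}$. Then $\xi=\xi_{NA}-W'(\hat m)$, so
\[
\xi=\xi_*+W'(m-\overline m)+R,\qquad R=W'(\overline m-\hat m)+W(m)-W'(m).
\]
The weights that $W$ and $W'$ give to any unit differ by at most $Cn^{-3/2}$, and both sets of weights sum to zero in each stratum. With \eqref{eq:srs} and \eqref{eq:est}, this gives $\E R^2\le C\delta_n/\lambda_J$.

Condition on the unordered covariate lists of all the sets $I^k(s)$. The terms of $W'(m-\overline m)$ are then independent and have mean zero, while $\E[\xi_*\mid X^{(n)}]$ is fixed. Also $W'(m-\overline m)$ is a function of $X^{(n)}$. It is therefore uncorrelated with $\xi_*$, and \eqref{eq:srs} gives
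\[
\E\{\xi_*+W'(m-\overline m)\}^2\le V^*+\sum_{s,k}\Big(\frac{\kappa_s}2+\frac Cn\Big)\E\|m-\overline m_{s,k}\|^2_{s,k}.
\]
Apply Lemma \ref{lem:path} to the four regressions in stratum $s$. Their squared norms are at most $1/4$, and the coefficients have $\|t\|_1=1+|\tau|\le2$. So for every $\beta$,
\begin{equation}\label{eq:oracle}
\|m-\overline m_{s,k}\|_{s,k}^2\le\|m-\Psi^\top\beta\|_{s,k}^2+4\lambda_1\|\beta\|_1+8/J^2 .
\end{equation}
For nonrandom $\beta$, the first term on the right has expectation at most $\Var(m-\Psi^\top\beta\mid S=s)$. Taking $\beta=0$ shows that the left side is at most $9$, so $\xi_*+W'(m-\overline m)$ has second moment at most $C$. Adding $R$ thus changes the second moment by at most $C\sqrt{\delta_n/\lambda_J}$, which also absorbs the terms $C/n$. This proves the bound on $V$. The bound on $\Harm$ follows because $\beta=0$ gives $V^*+\mathcal A(\lambda_1)\le V_{NA}$. \qed

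\medskip
\textbf{Proof of Theorem \ref{thm:full}.} The response $Y-tD$ lies in an interval of length at most $2$, so the preceding proof applies once we replace \eqref{eq:oracle}. Fix $(s,k)$ and put
\[
x_1=(1-\hat\pi(s))(\mu^Y-t\mu^D)(1,s,\cdot),\qquad x_0=\hat\pi(s)(\mu^Y-t\mu^D)(0,s,\cdot),\qquad m_t=x_0+x_1 .
\]
By the choice of penalties, $\overline m=e_0+e_1$, where $e_a=\Psi^\top\beta_a$ is the Lasso fit of $x_a$ at penalty $\lambda$. Let $r_a=x_a-e_a$ and $r=r_0+r_1$. The optimality conditions give $\langle e_a,r_a\rangle=\lambda\|\beta_a\|_1\ge|\langle e_a,r_{1-a}\rangle|$, so $\langle\overline m,r\rangle\ge0$. Hence, for every $\beta$,
\[
\|r\|^2\le\langle r,m_t\rangle\le\tfrac12\|r\|^2+\tfrac12\|m_t-\Psi^\top\beta\|^2+2\lambda\|\beta\|_1 .
\]
That is, $\|m_t-\overline m\|^2\le\inf_\beta\{\|m_t-\Psi^\top\beta\|^2+4\lambda\|\beta\|_1\}\le1$.

Finally, $\|m-m_t\|\le|t-\tau|/2$, and $\|m-m_t\|=0$ if $\mu^D$ does not depend on $x$. In the corresponding infimum for $m$, it suffices to consider $\beta$ with $\|m-\Psi^\top\beta\|\le\|m\|\le1$. So replacing $m_t$ by $m$ on both sides costs at most $C\|m-m_t\|$. \qed

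\section{Proof of Theorem \ref{thm:rate}}

For the lower bounds, Theorem \ref{thm:lower} gives
\[
\gamma\alpha^2\le C\log^2n\,\{\Harm+n^{-2/3}+\alpha^2\iota(\alpha)\}+C/n .
\]
In (i), $\iota=0$ and $\gamma\ge n^{-1/2}$. In (ii), choose $C_1$ so that $\iota(\alpha_n)\le\log^{-3}n$, and note that $\alpha_n\le\alpha_0$ for large $n$. In both cases, the terms that do not involve $\Harm$ total at most $\gamma\alpha^2/2$ for large $n$. The lower bounds follow.

For the upper bounds, use PA with \eqref{eq:tune} and $\varepsilon=1/4$. Since $\delta_n\le2n^{-1/4}$, its harm is at most $C/\log^2n$. On $\mathcal P_1(\alpha)$, the function $m$ is in each stratum a constant plus a bounded multiple of one regressor, so $\mathcal A(\lambda_1)\le C\lambda_1$. The gain is therefore at least $\Gamma(\alpha)-C/\log^2n$. For $\alpha\in\{\alpha_0,\alpha_n\}$ and large $n$, this is at least $(1-c)\Gamma(\alpha)$.

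Now average the four estimated means of PA with those of NA, giving PA the weight $\gamma/(1-c)\le1$. The result is arm-wise and unbiased. By convexity of $\E\xi^2$, its gain at every $P$ is at least $\gamma/(1-c)$ times that of PA. It thus meets the constraint and has harm at most $C\gamma/\log^2n$. \qed

\section{Technical Lemmas for Theorem \ref{thm:lower}}\label{app:lem}

The first lemma is a version of the classical fact that unbiased estimators of zero are orthogonal to scores.

\begin{lem}\label{lem:score}
Let $P=P(r,y,g,v)$ and $\Delta$ be as in Appendix \ref{app:lower}, with $b_n\le1$. Let $T=n^{-1/2}\sum_i\phi_i$, where $\phi_i=\phi(A_i,S_i,X_i,Y_i,D_i)$ is bounded by $C$. Suppose $\E[\phi_i\mid X_i]=h(S_i,X_i)$, where $h$ is the same in both arms and each $h(s,\cdot)$ is centered. Then $2\E[\Delta T]\le\frac12\E\Delta^2+Cb_n^{2/3}$.
\end{lem}

\begin{proof}
Let $t_0=t_0(c,B)>0$ be small and let $0<t\le t_0$. Multiply the law of each observation by $1+t\phi_i/\sqrt n$. We first check that the result comes from some $P_t\in\mathcal P$.

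The new covariate law in stratum $s$ is $(1+th(s,\cdot)/\sqrt n)Q$ in both arms. Let $\zeta_a(o,e)$ be the new probability of $(Y,D)=(o,e)$ in arm $a$, given $(S,X)$. Under $P$, the four differences
\[
\zeta_1(o,1)-\zeta_0(o,1),\qquad \zeta_0(o,0)-\zeta_1(o,0),\qquad o\in\{0,1\},
\]
are at least $\frac{15}{32}\cdot\frac{11}{30}>\frac18$. They change by at most $Ct$, so they remain positive. Following Imbens and Rubin (1997), give always-takers the outcome masses $\zeta_0(\cdot,1)$ and never-takers the masses $\zeta_1(\cdot,0)$. Use the two sets of differences, which have the same total, as the masses of $Y(1)$ and $Y(0)$ for compliers. This defines $P_t$.

The likelihood ratio of the sample is $\ell=\prod_i(1+t\phi_i/\sqrt n)$. Since NA is unbiased, each $\Delta_a^b$ has mean at most $b_n$ in absolute value under both $P$ and $P_t$. Hence $|\E[\Delta(\ell-1)]|\le8b_n$. The $\phi_i$ are independent and have mean zero, so the terms in the expansion of $\ell$ are orthogonal. This gives $\E(\ell-1-tT)^2\le\sum_{k\ge2}(Ct^2)^k/k!\le Ct^4$. Therefore
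\[
2\E[\Delta T]\le16b_n/t+\tfrac12\E\Delta^2+Ct^2 .
\]
Take $t=t_0b_n^{1/3}$, or let $t\downarrow0$ if $b_n=0$.
\end{proof}

\begin{lem}\label{lem:ladder}
Under Assumptions \ref{ass:1} and \ref{ass:2}, there are an integer $1\le K\le\lceil2\log_2n\rceil$ and finitely supported, sign-symmetric laws $\nu_0,\dots,\nu_K$ on the span of the regressors with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\nu_0$ is supported on $\{\pm\Psi_l:l\le p\}$.
\item For each $k<K$ there are random functions $f,f'\sim\nu_k$ and $\tilde f,\tilde f'\sim\nu_{k+1}$ with $f+f'=\tilde f+\tilde f'$. Within each of the two pairs, each member has mean zero given the other.
\item If $\mathcal U$ is a set of at most $4^n$ unit vectors in $L^2(Q)$ and $f\sim\nu_K$, then $\E\max_{h\in\mathcal U}\langle f,h\rangle^2\le C(n/p+1/n)$.
\item For $M\ge B$, let $[f]$ be $f$ clipped to $[-M,M]$ and then centered. Under each $\nu_k$, $\E\|f-[f]\|^2\le4B^2e^{-M^2/(2B^2)}$. If the regressors are saturated, then $[f]=f$.
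\end{enumerate}
\end{lem}

\begin{proof}
\emph{General regressors.} Let $K=\lceil2\log_2n\rceil$. Let $\nu_k$ be the law of $2^{-k}$ times a sum of $4^k$ independent uniform draws from $\{\pm\Psi_l\}$. Then (i) holds.

For (ii), draw $f,f',f'',f'''$ independently from $\nu_k$ and put
\[
\tilde f=\tfrac12(f+f'+f''+f'''),\qquad\tilde f'=\tfrac12(f+f'-f''-f''').
\]
Both have law $\nu_{k+1}$. Exchanging $(f,f')$ with $(f'',f''')$ fixes $\tilde f$ and negates $\tilde f'$. Exchanging $(f,f')$ with $(-f'',-f''')$ fixes $\tilde f'$ and negates $\tilde f$. Both exchanges preserve the joint law, which proves (ii).

For (iii), $\langle f,h\rangle$ is a sum of independent mean-zero terms bounded by $2^{-K}$. By Bessel's inequality, its variance is at most $1/p$. Bernstein's inequality gives $|\langle f,h\rangle|\le\sqrt{2u/p}+2^{-K}u$ with probability at least $1-2e^{-u}$. A union bound over $\mathcal U$ and integration give the bound $C(n/p+n^24^{-K})$, which implies (iii).

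For (iv), Hoeffding's inequality gives $\mathbb P(|f(x)|>u)\le2e^{-u^2/(2B^2)}$ at each $x$. Hence
\[
\E(|f(x)|-M)_+^2\le\int_0^\infty4u\,e^{-(M+u)^2/(2B^2)}\,du\le4B^2e^{-M^2/(2B^2)}.
\]
Since $f$ is centered, $f-[f]$ is the centered clipping error. Centering does not increase the norm, so (iv) follows.

\emph{Saturated regressors.} We use a splicing rule of Rudin--Shapiro type, which keeps every function $\pm1$-valued. Let $K=\min\{d-1,\lceil2\log_2n\rceil\}$. Let $\nu_0$ be uniform on the functions $\pm x_d\prod_{l\in E}x_l$ with $E\subseteq\{1,\dots,K\}$. Under $\nu_k$, the function $f$ agrees with an independent draw from $\nu_0$ on each of the $2^k$ subcubes defined by $(x_1,\dots,x_k)$. These functions have modulus $1\le M$ and are odd in $x_d$, hence centered. This gives (i) and (iv).

For (ii), draw $f,f'$ independently from $\nu_k$. Let $(\tilde f,\tilde f')$ equal $(f,f')$ where $x_{k+1}=1$ and $(f',f)$ where $x_{k+1}=-1$. Both new functions have law $\nu_{k+1}$, and the sums agree. The law $\nu_0$, and hence $\nu_k$, is invariant under multiplication by $\pm x_{k+1}$. So the map
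\[
(f,f')\mapsto(x_{k+1}f,\,-x_{k+1}f')
\]
preserves the joint law. It fixes $\tilde f$ and negates $\tilde f'$, and its negative fixes $\tilde f'$ and negates $\tilde f$. This proves (ii).

For (iii), under $\nu_K$ we have $f=\sum_F\sigma_F\,x_d1_F$, where $F$ runs over the $2^K$ subcubes and the $\sigma_F$ are independent fair signs. The Cauchy--Schwarz inequality gives $\sum_F\langle x_d1_F,h\rangle^2\le2^{-K}$. Hoeffding's inequality and a union bound then give the bound $Cn2^{-K}\le C(n/p+1/n)$.
\end{proof}

\section*{References}
\small
\begin{description}[font=\normalfont,itemsep=1pt,parsep=0pt]
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Bellec, P. C. (2016). Aggregation of supports along the Lasso path. arXiv:1602.03427.
\item Belloni, A., V. Chernozhukov, I. Fern\'andez-Val, and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85, 233--298.
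\item Bloniarz, A., H. Liu, C.-H. Zhang, J. Sekhon, and B. Yu (2016). Lasso adjustments of treatment effect estimates in randomized experiments. \emph{PNAS} 113, 7383--7390.
\item Bugni, F. A., I. A. Canay, and A. M. Shaikh (2018). Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association} 113, 1784--1796.
\item Bugni, F. A. and M. Gao (2023). Inference under covariate-adaptive randomization with imperfect compliance. \emph{Journal of Econometrics} 237.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Cohen, P. L. and C. B. Fogarty (2024). No-harm calibration for generalized Oaxaca--Blinder estimators. \emph{Biometrika} 111, 331--338.
\item Enflo, P., J. Lindenstrauss, and G. Pisier (1975). On the ``three space problem''. \emph{Mathematica Scandinavica} 36, 199--210.
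\item Feng, Y. and Q. Liu (2020). Nested model averaging on solution path for high-dimensional linear regression. arXiv:2005.08057.
\item Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40, 180--193.
\item Imbens, G. W. and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64, 555--574.
\item Jawerth, B., R. Rochberg, and G. Weiss (1986). Commutator and other second order estimates in real interpolation theory. \emph{Arkiv f\"or Matematik} 24, 191--219.
\item Jiang, L., O. B. Linton, H. Tang, and Y. Zhang (2022). Improving estimation efficiency via regression-adjustment in covariate-adaptive randomizations with imperfect compliance. arXiv:2201.13004.
\item Kakehi, H. (2026). Regression adjustment for ratios of treatment effects in randomized experiments. arXiv:2610.35666.
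\item Kalton, N. J. and N. T. Peck (1979). Twisted sums of sequence spaces and the three space problem. \emph{Transactions of the American Mathematical Society} 255, 1--30.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.
\item Tsiatis, A. A., M. Davidian, M. Zhang, and X. Lu (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach. \emph{Statistics in Medicine} 27, 4658--4677.
\item Wager, S., W. Du, J. Taylor, and R. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. \emph{PNAS} 113, 12673--12678.
\end{description}

\end{document}
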